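\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\mathbf E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\atanh}{atanh}
\numberwithin{equation}{section}

\title{Networks of Hebbian networks at high storage and zero field:\\
\emph{symmetry breaking among four or more layers}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hopfield networks that store the same patterns and repel one another can disentangle a composite input. We ask whether such identical layers remain interchangeable when there is no input at all. We consider $L$ layers in zero field, with Rademacher or Gaussian patterns, storage $\gamma>0$ and repulsion $0<\lambda<1/(L-1)$. We find the exact high-temperature free energy and an explicit analogue of the spin-glass line $T=1+\sqrt\gamma$. For every $L\ge4$, however small $\lambda$ and $\gamma$ are, we prove that the high-temperature phase ends strictly before this line. On an interval of temperatures above the line the permutation symmetry of the layers is spontaneously broken, and the asymmetry of their mutual overlaps appears discontinuously. The cause is a three-state Potts variable, formed by the three ways of splitting four layers into pairs. For $L=2,3$, with Gaussian patterns or with Rademacher patterns and $\gamma\ge(L-1)^2$, the high-temperature phase ends exactly on the line and the overlaps do not jump.
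\end{abstract}

\section{Introduction}

Identical components, coupled in identical ways, need not end up in identical relations to one another. We look for this kind of differentiation in the assembly of Hopfield networks that Agliari, Alessandrelli, Barra, Centonze and Ricci-Tersenghi \cite{source} introduced as a test of Anderson's \emph{more is different} \cite{Anderson}. Its $L$ layers store the same patterns, with imitative Hebbian couplings inside each layer and anti-imitative ones between layers. When fed a mixture of $L$ patterns, the layers can share out its components.

In that task an input tells the layers what to share out. We remove the input, store extensively many patterns, and keep the temperature so high that an isolated layer would be paramagnetic. Do all pairs of layers still have the same overlap?

With four or more layers, not always. The paramagnetic solution carries a natural glass line $\beta_g$, but the assembly leaves that solution before reaching the line, and does so by a jump to states in which different pairs of layers have different overlaps (Theorem~\ref{thm:main}). This holds at every admissible repulsion and every positive storage. The number four cannot be lowered: with two or three layers the paramagnetic phase reaches $\beta_g$ and ends there without a jump, provided that the patterns are Gaussian or that $\gamma\ge(L-1)^2$ (Theorem~\ref{thm:small}). We also find that the replica-symmetric free energy of \cite{source} needs a correction at positive storage, even at high temperature (Theorem~\ref{thm:high}).

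\medskip
Several earlier lines of work are related. For a single network the glass line is due to Amit, Gutfreund and Sompolinsky \cite{AGS}. The phase above it is treated rigorously in \cite{Tal}, and the free energy at all temperatures was recently obtained in \cite{CCM,Ali}. Later work on the assembly, such as \cite{dense,RBM}, concerns disentanglement and its applications. Since the layers share their disorder, they are also coupled real replicas, as in \cite{FPV}, except that here their overlaps are free to vary. The closest phenomenon we know is color symmetry breaking in the Potts spin glass, discussed in \cite{ES,LE} and proved by Mourrat \cite{Mourrat} for at least $58$ colors. We follow his plan of comparing an upper bound on symmetric configurations with a lower bound on the whole system. In our case the difference between the two can be arbitrarily small, so both bounds must be exact at the symmetric solution.

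\medskip
The model and its order parameter are defined in Sec.~\ref{sec:def}. Sec.~\ref{sec:stat} contains the paramagnetic solution, the theorems and two general bounds. In Sec.~\ref{sec:break} we exhibit the instability, rule out the symmetric competitors, prove the discontinuity and treat $L\le3$. Sec.~\ref{sec:concl} lists what remains open. The technical proofs are in Apps.~\ref{app:site}--\ref{app:three}.

\section{Definitions}\label{sec:def}

Throughout, $L\ge2$, $0<\lambda<1/(L-1)$ and $K/N\to\gamma\in(0,\infty)$. The pattern entries $\xi_i^\mu$, with $i\le N$ and $\mu\le K$, are independent, and either all Rademacher or all standard Gaussian. The vector $\sigma_i=(\sigma_i^1,\dots,\sigma_i^L)\in\{-1,1\}^L$ collects the $i$-th neurons of the layers. The cost function is that of \cite[App.~A]{source} in zero field:
\begin{equation}
\mathcal H(\sigma)=-\frac N2\sum_{\mu=1}^K m_\mu^\top g\,m_\mu,\qquad
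m_\mu=\frac1N\sum_{i=1}^N\xi_i^\mu\sigma_i,\qquad
g_{ab}=\delta_{ab}-\lambda(1-\delta_{ab}).
\end{equation}
Let $Z_N=\sum_\sigma e^{-\beta\mathcal H(\sigma)}$ and let $\cA_N(\beta)=N^{-1}\E\log Z_N$ be the quenched free energy. It is nondecreasing in $\beta$, because $\mathcal H\le0$. We write $\mathbb P_\beta$ for the Gibbs measure averaged over the patterns. The matrix $G=\beta g$ has the eigenvalues
\[
G_\perp=\beta(1+\lambda)\ \text{ on }\one^\perp,\qquad
G_\parallel=\beta(1-(L-1)\lambda)\ \text{ on }\one=(1,\dots,1).
\]
We use $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for operator norms. Constants $C$ do not depend on $N$ or on the auxiliary parameters $\eps,\delta$.

The order parameter is the matrix of inter-layer overlaps, and we measure its \emph{asymmetry} by $D$:
\[
Q(\sigma)=\frac1N\sum_i\sigma_i\sigma_i^\top,\qquad
D(Q)=\max_{a\ne b}Q_{ab}-\min_{a\ne b}Q_{ab}.
\]
The matrix $Q(\sigma)$ lies in the convex hull $\cQ$ of $\{ss^\top:s\in\{-1,1\}^L\}$, on which we use the coordinates $(Q_{ab})_{a<b}$. The cost function is invariant under permutations of the layers. The invariant matrices, those with $D=0$, are the matrices $Q_\tau$ with unit diagonal and all other entries equal to $-\tau$.

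The neurons at one site will be described by the Curie--Weiss antiferromagnet on $\{-1,1\}^L$,
\[
\rho_j(s)\propto e^{-jV(s)},\qquad V(s)=\sum_{a<b}s_as_b,\qquad j\ge0 .
\]
Put $\hat\tau(j)=-\rho_j(s_1s_2)$ and, for $L\ge4$, $\kappa(j)=\rho_j(s_1s_2s_3s_4)$. As $j$ goes from $0$ to $\infty$, $\hat\tau(j)$ goes from $0$ to $\tau_{\max}=1/(2\lceil L/2\rceil-1)$, the largest $\tau$ with $Q_\tau\in\cQ$. The next lemma is proved in App.~\ref{app:site}.

\begin{lemma}\label{lem:site}
Let $j>0$, $\tau=\hat\tau(j)$ and $t\in\mathbb R^L$.
\begin{enumerate}
\item[(i)] $\rho_j(e^{t\cdot s})\le e^{(1+\tau)|t|^2/2}$.
\item[(ii)] $0<\hat\tau'(j)\le1$.
\item[(iii)] If $L\ge4$, then $\kappa$ is nondecreasing in $j$ and $\kappa>\tau^2$. The covariance matrix of $(s_as_b)_{a<b}$ under $\rho_j$ has largest eigenvalue $1+2\tau+\kappa$.
\item[(iv)] If $L\ge4$ and $0\le y\le1/7$, then
$\log\sum_s e^{t\cdot s-\frac{3y}{L-1}V(s)}\le L\log2+\frac{7L}4y^2+\frac12|t|^2$.
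\end{enumerate}
\end{lemma}

Inequalities like (i), with one constant for all exchangeable laws, are known \cite{Barber,LK}. We need the exact constant for each $j$.

\section{Stationary state description}\label{sec:stat}

\subsection{The paramagnetic solution and the main results}

The eigenvalues of $GQ_\tau$ are $\theta_\perp=G_\perp(1+\tau)$ and $\theta_\parallel=G_\parallel(1-(L-1)\tau)$. Set
\[
p_\perp=\frac{G_\perp}{1-\theta_\perp},\qquad
p_\parallel=\frac{G_\parallel}{1-\theta_\parallel},\qquad
\theta_c=\frac1{1+\sqrt\gamma},
\]
and consider the self-consistency equations
\begin{equation}\label{eq:sc}
\tau=\hat\tau(j),\qquad j=\frac\gamma L\,(p_\perp-p_\parallel).
\end{equation}

\begin{lemma}\label{lem:sc}
There is $\beta_g<\theta_c/(1+\lambda)$ such that, for $0<\beta\le\beta_g$, equations \eqref{eq:sc} have exactly one solution with $j\ge0$ and $\theta_\perp\le\theta_c$. Along it, $j$, $\tau$ and $\theta_\perp$ are positive, continuous and strictly increasing in $\beta$, and $\theta_\perp=\theta_c$ at $\beta_g$.
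\end{lemma}

We call $\beta_g$ the \emph{glass line}, since for $\lambda=0$ the condition $\theta_\perp=\theta_c$ reads $\beta^{-1}=1+\sqrt\gamma$. Denote the solution by $(\tau^*,j^*)$, let $Q^*=Q_{\tau^*}$, and evaluate on it
\begin{equation}\label{eq:Astar}
\cA^*(\beta)=\log\sum_s e^{-j^*V(s)}-\binom L2 j^*\tau^*
-\frac\gamma2\Big[(L-1)\log(1-\theta_\perp)+\log(1-\theta_\parallel)\Big].
\end{equation}
We say that the assembly is \emph{paramagnetic} at $\beta\le\beta_g$ if, as $N\to\infty$, $\cA_N\to\cA^*$ and $Q(\sigma)\to Q^*$ in $\mathbb P_\beta$-probability.

\begin{theorem}\label{thm:high}
For every $L\ge2$ there is $\beta_0=\beta_0(L,\lambda,\gamma)>0$ such that the assembly is paramagnetic for $0<\beta\le\beta_0$.
\end{theorem}

In \cite[App.~A]{source} the inter-layer overlap $\bar q_{11}^{ab}$ is set equal to the two-replica overlap $\bar q_{12}^{ab}$. At high temperature this amounts to $\tau=0$, whereas $\tau^*>0$. The low-storage analysis of \cite{source} is not affected.

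For $L\ge4$ define, on the solution of \eqref{eq:sc},
\begin{equation}\label{eq:Lambda}
\Lambda(\beta)=\gamma\,p_\perp^2\,(1+2\tau+\kappa).
\end{equation}
By Lemmas~\ref{lem:site} and \ref{lem:sc}, $\Lambda$ is continuous and strictly increasing, and it vanishes as $\beta\to0$. At $\beta_g$ we have $\sqrt\gamma\,p_\perp(1+\tau)=1$, so that
\[
\Lambda(\beta_g)=1+\frac{\kappa-\tau^2}{(1+\tau)^2}>1 .
\]
Hence $\Lambda(\beta_s)=1$ for exactly one $\beta_s<\beta_g$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $L\ge4$, $0<\lambda<1/(L-1)$ and $\gamma>0$, with Rademacher or Gaussian patterns. There is $\beta_-<\beta_s$ such that, for every $\beta_+\in(\beta_s,\beta_g)$, the following hold with some $\delta>0$.
\begin{enumerate}
\item[(a)] \emph{(The symmetry breaks.)} For every $\beta\in[\beta_-,\beta_+]$,
\[
\liminf_{N\to\infty}\cA_N(\beta)>\cA^*(\beta)\qquad\text{and}\qquad
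\mathbb P_\beta\big(D(Q)>\delta\big)\to1 .
\]
\item[(b)] \emph{(It breaks discontinuously.)} For every $\beta\in(0,\beta_+]$ and every $\eps>0$,
\[
\mathbb P_\beta\big(\|Q-Q^*\|<\eps\ \text{ or }\ D(Q)>\delta\big)\to1 .
\]
\end{enumerate}
\end{theorem}

Thus the asymmetry is $0$ at high temperature, exceeds $\delta$ at $\beta_-$, and takes no intermediate value on the way. All of this happens at temperatures above $1+\sqrt\gamma$. Fewer layers behave differently.

\begin{theorem}\label{thm:small}
Let $L\in\{2,3\}$. Assume that the patterns are Gaussian, or that they are Rademacher and $\gamma\ge(L-1)^2$. Then the assembly is paramagnetic for all $0<\beta\le\beta_g$. Moreover, given $\eps>0$, for all $\beta>\beta_g$ close enough to $\beta_g$:
\begin{enumerate}
\item[(a)] $\limsup_N\cA_N(\beta)$ is strictly below the analytic continuation of $\cA^*$;
\item[(b)] $\mathbb P_\beta(\|Q-Q^*(\beta_g)\|<\eps)\to1$.
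\end{enumerate}
\end{theorem}

\subsection{Two bounds on the free energy}

Write $\Ent$ for Shannon entropy. The lower bound, proved in App.~\ref{app:low}, allows a trial law $\nu$ for the neurons at one site.

\begin{proposition}\label{prop:low}
Let $\nu$ be a probability on $\{-1,1\}^L$ with $\nu(e^{t\cdot s})\le e^{v|t|^2/2}$ for all $t$, and let $Q=\nu(ss^\top)$. If $vG_\perp<\theta_c$, then
\[
\liminf_N\cA_N\ge\Ent(\nu)-\frac\gamma2\log\det(I-GQ).
\]
\end{proposition}

Taking $\nu=\rho_{j^*}$ and using Lemma~\ref{lem:site}(i), we get
\begin{equation}\label{eq:low}
\liminf_N\cA_N\ge\cA^*\qquad(\beta\le\beta_g),
\end{equation}
where the endpoint follows by monotonicity in $\beta$.

For the upper bound let $\Sigma_\eps(Q)=\{\sigma:\|Q(\sigma)-Q\|<\eps\}$ and define the local free energy
\[
F(\beta,Q)=\lim_{\eps\downarrow0}\limsup_{N\to\infty}\frac1N\E\log\sum_{\sigma\in\Sigma_\eps(Q)}e^{-\beta\mathcal H(\sigma)},\qquad Q\in\cQ .
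\]
It is upper semicontinuous in $Q$. It is also uniformly Lipschitz in $\beta$, since $\E\max|\mathcal H|\le CN$, so it is jointly upper semicontinuous. The logarithms above concentrate (App.~\ref{app:up}). Covering by finitely many balls therefore gives $\limsup_N\cA_N\le\max_\cQ F$ and
\begin{equation}\label{eq:excl}
F<\liminf_N\cA_N\ \text{ on a compact set }B\quad\Longrightarrow\quad\mathbb P_\beta(Q\in B)\to0 .
\end{equation}

Define $\Phi\in C^2[0,\infty)$ by
\begin{equation}\label{eq:Phi}
\Phi(\theta)=-\frac\gamma2\log(1-\theta)\quad(\theta\le\theta_c),\qquad
\Phi'(\theta)=\frac12\Big(\frac1{\theta_c^2}-\frac1\theta\Big)\quad(\theta\ge\theta_c).
\end{equation}
Direct differentiation shows that
\begin{equation}\label{eq:Phiprop}
0<\Phi''(\theta)\le\frac1{2\max(\theta,\theta_c)^2},\qquad
\chi(\theta):=\theta\Phi'(\theta)\ \text{ is convex, with }\chi'>0 .
\end{equation}
Finally, set
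\[
S(Q)=\max\{\Ent(\nu):\nu(ss^\top)=Q\},\qquad
U(Q)=\tr\Phi(G^{1/2}QG^{1/2}),\qquad \psi=S+U .
\]
In the interior of $\cQ$ the maximizing $\nu$ is an Ising law, and by Legendre duality the Hessian of $-S$ is the inverse covariance matrix of $(s_as_b)_{a<b}$ under it. For $Q=Q_{\hat\tau(j)}$ this law is $\rho_j$. The next result is proved in App.~\ref{app:up}.

\begin{proposition}\label{prop:up}
\emph{(a)} If all eigenvalues of $GQ$ are less than $1$, or if the patterns are Gaussian, then $F(\beta,Q)\le\psi(Q)$.

\emph{(b)} Suppose that $0<v<1/G_\perp$ and that $\log\sum_se^{t\cdot s-jV(s)}\le c+v|t|^2/2$ for all $t$. Then, for every $Q_\tau\in\cQ$,
\[
F(\beta,Q_\tau)\le c-\binom L2j\tau+U(Q_\tau).
\]
\end{proposition}

\begin{proof}[Proof of Lemma~\ref{lem:sc}]
Let $G_\perp\le\theta_c$ and $\tau=\hat\tau(j)$. Then
\begin{equation}\label{eq:der}
\frac{d}{d\tau}S(Q_\tau)=-\binom L2j,\qquad
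\frac{d}{d\tau}U(Q_\tau)=(L-1)\big[G_\perp\Phi'(\theta_\perp)-G_\parallel\Phi'(\theta_\parallel)\big].
\end{equation}
By Lemma~\ref{lem:site}(ii) and \eqref{eq:Phiprop},
\begin{equation}\label{eq:conc}
\frac{d^2}{d\tau^2}\psi(Q_\tau)\le-\binom L2+\frac{(L-1)G_\perp^2+(L-1)^2G_\parallel^2}{2\theta_c^2}<0 .
\end{equation}
The first derivative is positive at $0$ and tends to $-\infty$ at $\tau_{\max}$. So $\psi(Q_\tau)$ has a unique maximizer $\tau^*$ on $[0,\tau_{\max}]$, which is interior and continuous in $\beta$. It is strictly increasing, because
\[
\beta\,\partial_\beta\partial_\tau\psi(Q_\tau)=(L-1)\big[G_\perp\chi'(\theta_\perp)-G_\parallel\chi'(\theta_\parallel)\big]>0 .
\]
Hence $G_\perp(1+\tau^*)$ reaches $\theta_c$ at a unique $\beta_g$, where $G_\perp<\theta_c$. When $\theta_\perp\le\theta_c$, the stationarity condition is \eqref{eq:sc}.
\end{proof}

We keep the notation $\tau^*,Q^*$ for this maximizer whenever $G_\perp\le\theta_c$. By permutation symmetry $Q^*$ is a critical point of $\psi$ on $\cQ$, and $\psi(Q^*)=\cA^*$ for $\beta\le\beta_g$.

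\begin{proof}[Proof of Theorem~\ref{thm:high}]
If $LG_\perp<\theta_c$, Proposition~\ref{prop:up}(a) gives $F\le\psi$ on all of $\cQ$. The Hessian of $-S$ is at least $\binom L2^{-1}I$, and that of $U$ is $O(\beta^2)$ uniformly. For small $\beta$, therefore, $\psi$ is strictly concave and $Q^*$ is its only maximizer. Now apply \eqref{eq:low} and \eqref{eq:excl}.
\end{proof}

\section{Breaking the symmetry among the layers}\label{sec:break}

\subsection{Stability analysis along the three pairings of four layers}

Fix $L\ge4$ and $\beta<\beta_g$, and evaluate $j,\tau,\kappa,p_\perp$ on the solution of \eqref{eq:sc}. The three ways of splitting the first four layers into two opposite pairs give three orthonormal vectors in $\one^\perp$:
\[
e_1=\tfrac12(1,1,-1,-1,0,\dots),\quad
e_2=\tfrac12(1,-1,1,-1,0,\dots),\quad
e_3=\tfrac12(1,-1,-1,1,0,\dots).
\]
Let $B_k$ be the event that the first four spins agree with $2e_k$ or with $-2e_k$. The indicator of $B_1\cup B_2\cup B_3$ is $\frac18(3-\sum_{a<b\le4}s_as_b+3s_1s_2s_3s_4)$. Thus $\rho_j(B_k)=\ell/4$, where $\ell=\frac12(1+2\tau+\kappa)$.

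We favor one pairing over the other two. For small $x>0$ put
\[
\nu_x=\Big(1+\sum_{k=1}^3x_k1_{B_k}\Big)\rho_j,\qquad (x_1,x_2,x_3)=(2x,-x,-x).
\]
The six configurations involved all have $s_1+\dots+s_4=0$, so they induce the same conditional law on the remaining spins. Since $\sum_kx_k=0$, it follows that
\[
\Ent(\nu_x)=\Ent(\rho_j)-\frac\ell4\sum_k(1+x_k)\log(1+x_k),\qquad
\nu_x(ss^\top)=Q^*+\ell\sum_kx_ke_ke_k^\top .
\]
The law $\nu_x$ is even and $\nu_x\le(1+2x)\rho_j$. By Lemma~\ref{lem:site}(i) and Bernoulli's inequality,
\[
\nu_x(e^{t\cdot s})-1=\nu_x\big(\cosh(t\cdot s)-1\big)
\le(1+2x)\big(e^{(1+\tau)|t|^2/2}-1\big)\le e^{(1+2x)(1+\tau)|t|^2/2}-1 .
\]
So Proposition~\ref{prop:low} applies when $(1+2x)\theta_\perp<\theta_c$, and gives
\begin{align}
\liminf_N\cA_N-\cA^*
&\ge-\frac\ell4\sum_k(1+x_k)\log(1+x_k)-\frac\gamma2\sum_k\log(1-\ell p_\perp x_k)\label{eq:potts}\\
&=\frac{3\ell}4(\Lambda-1)\,x^2+\Big(\frac\ell4+\gamma\ell^3p_\perp^3\Big)x^3+O(x^4).\notag
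\end{align}
This is the free energy of a three-state Potts model of mean-field type, and its cubic coefficient is positive.

At $\beta_s$ the right side of \eqref{eq:potts} is positive for some admissible $x$. By continuity the same $x$ works on an interval $[\beta_-,\beta_s]$, with $\beta_-<\beta_s$. This defines $\beta_-$. On $[\beta_s,\beta_+]$ we have $\Lambda\ge1$ and the remainder is uniform, so again a single small $x$ works. Hence there is $c_0>0$ with
\begin{equation}\label{eq:gain}
\liminf_N\cA_N\ge\cA^*+c_0\qquad\text{on }[\beta_-,\beta_+].
\end{equation}

\subsection{Ruling out the other symmetric configurations}

The gain \eqref{eq:gain} might still be realized at a different symmetric matrix. We now exclude this.

\begin{lemma}\label{lem:sym}
Let $L\ge4$ and $\beta\le\beta_g$. Then $F(\beta,Q_\tau)\le\cA^*$ for every $Q_\tau\in\cQ$, with strict inequality if $\tau\ne\tau^*$.
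\end{lemma}

\begin{proof}
By \eqref{eq:conc}, $\psi(Q_\tau)<\cA^*$ for all $\tau\ge0$ other than $\tau^*$, and in particular for $\tau=0$.

\emph{Case 1: $\tau=-q<0$.} Put $\lambda'=q/(1+(L-2)q)\le1/(L-1)$, and note that
\[
\theta_\parallel-\theta_\perp=\beta L\,(1+(L-2)q)(\lambda'-\lambda).
\]
Suppose that $\lambda'\le\lambda$. Since $\lambda'$ increases with $q$, we have $\theta_\parallel\le\theta_\perp\le G_\perp$ throughout $[\tau,0]$. Then \eqref{eq:der} gives $U(Q_\tau)\le U(Q_0)$. As $S$ is maximal at $Q_0$, Proposition~\ref{prop:up}(a) gives $F\le\psi(Q_0)$.

Suppose that $\lambda'>\lambda$. The cost function is affine in $\lambda$, so
\[
e^{-\beta\mathcal H_\lambda}\le e^{-\beta\mathcal H_0}+e^{-\beta\mathcal H_{\lambda'}} .
\]
The sum of the first term over all $\sigma$ is the $L$-th power of a single Hopfield partition function. By \eqref{eq:ann}, that partition function has mean at most $2^N(1-\beta)^{-K/2}$. For the second term, the matrix $g'$ built from $\lambda'$ is positive semidefinite and $g'Q_\tau=(1+\lambda')(1-q)I\le I$. By \eqref{eq:ann}, its sum over $\Sigma_\eps(Q_\tau)$ has mean at most $2^{NL}(1-\beta-C\eps)^{-KL/2}$. Markov's inequality and concentration give
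\[
F\le L\log2+L\Phi(\beta)\le\psi(Q_0),
\]
where the last step uses $\tr G=L\beta$ and the convexity of $\Phi$.

\emph{Case 2: $0\le\tau<\tau_1:=1/G_\perp-1$.} The eigenvalues of $GQ_\tau$ are less than $1$, so $F\le\psi(Q_\tau)$.

\emph{Case 3: $\tau\ge\tau_1$.} Here we must allow for the retrieval of individual patterns. Since $G_\perp(1+\tau^*)\le\theta_c$, we can choose $\tau_0$ with $\max(\sqrt\gamma,\tau^*)<\tau_0<\tau_1$. For $\tau'\in[0,\tau_{\max}]$, \eqref{eq:der} and \eqref{eq:Phi} give
\begin{equation}\label{eq:slope}
\frac{d}{d\tau'}U(Q_{\tau'})\le(L-1)\,\theta_c\Phi'\big(\theta_c(1+\tau')\big)
=\frac{L-1}2\Big(\sqrt\gamma+\frac{\tau'}{1+\tau'}\Big)\le\frac{L-1}2(\tau_0+\tau').
\end{equation}
Write $\tau_0=\hat\tau(j_0)$, so that $j_0\ge\tau_0$ by Lemma~\ref{lem:site}(ii). By Lemma~\ref{lem:site}(i), Proposition~\ref{prop:up}(b) applies with $j=j_0$ and $v=1+\tau_0$. Together with \eqref{eq:slope} it gives
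\[
F\le S(Q_{\tau_0})-\binom L2j_0(\tau-\tau_0)+U(Q_\tau)
\le\psi(Q_{\tau_0})+\frac{L-1}4(\tau-\tau_0)\big(\tau-(2L-3)\tau_0\big).
\]
This settles the range $\tau\le(2L-3)\tau_0$.

For $\tau>(2L-3)\tau_0$, integrating \eqref{eq:slope} yields $U(Q_\tau)-U(Q_0)\le\frac14\big(L+\frac1{2L-3}\big)\tau^2$. Since $\tau\le\tau_{\max}\le1/3$, we may use Lemma~\ref{lem:site}(iv) with $y=3\tau/7$. Proposition~\ref{prop:up}(b), with $v=1$, then gives
\[
F\le L\log2-\frac{9L}{28}\tau^2+U(Q_\tau)\le\psi(Q_0).\qedhere
\]
\end{proof}

\subsection{Checking that the asymmetry jumps}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) The set of pairs $(\beta,Q)\in[\beta_-,\beta_+]\times\cQ$ with $F\ge\cA^*+c_0$ is compact. By Lemma~\ref{lem:sym} it contains no point with $D=0$, so $D>\delta$ on it for some $\delta>0$. Now use \eqref{eq:gain} and \eqref{eq:excl}.

(b) By (a) and Theorem~\ref{thm:high}, only $\beta\in[\beta_0,\beta_-]$ remains. Let $P=(G^{-1}-Q^*)^{-1}$, so that $\|P\|=p_\perp$, and let $\Delta$ be symmetric with zero diagonal. The second derivative of $U$ at $Q^*$ along $\Delta$ is
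\[
\frac\gamma2\tr(P\Delta P\Delta)\le\gamma p_\perp^2\sum_{a<b}\Delta_{ab}^2 .
\]
By Lemma~\ref{lem:site}(iii), the second derivative of $\psi$ is therefore at most
\[
\frac{\Lambda-1}{1+2\tau+\kappa}\sum_{a<b}\Delta_{ab}^2 .
\]
This form is negative definite, uniformly on $[\beta_0,\beta_-]$, because $\beta_-<\beta_s$. So there is $r>0$ such that $F\le\psi<\cA^*$ whenever $\beta\in[\beta_0,\beta_-]$ and $0<\|Q-Q^*\|\le r$.

The pairs $(\beta,Q)$ with $\beta\in[\beta_0,\beta_-]$, $\|Q-Q^*\|\ge r$ and $F\ge\cA^*$ form a compact set, on which $D>0$ by Lemma~\ref{lem:sym}. After decreasing $\delta$, we conclude that $F<\cA^*$ whenever $D(Q)\le\delta$ and $Q\ne Q^*$. Now use \eqref{eq:low} and \eqref{eq:excl}.
\end{proof}

\subsection{Checking the role of the number four: $L=2,3$}

With fewer layers there are no pairings to choose from. The following inequality is proved in App.~\ref{app:three}.

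\begin{lemma}\label{lem:three}
If $L\in\{2,3\}$ and $G_\perp\le\theta_c$, then $Q^*$ is the only maximizer of $\psi$ on $\cQ$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let $G_\perp<\theta_c$, which holds up to and slightly beyond $\beta_g$. If $\gamma\ge(L-1)^2$, the eigenvalues of $GQ$ are at most $LG_\perp<1$. So, under either hypothesis, $F\le\psi$ on $\cQ$. Lemma~\ref{lem:three}, \eqref{eq:low} and \eqref{eq:excl} show that the assembly is paramagnetic for $\beta\le\beta_g$.

At $\beta_g$ we have $F<\cA^*(\beta_g)$ on the compact set $\|Q-Q^*(\beta_g)\|\ge\eps$. This inequality persists for nearby $\beta$, and $\cA_N$ is nondecreasing in $\beta$. This proves (b).

Let $\phi(\tau)$ be $\psi(Q_\tau)$ with $\Phi(\theta)$ replaced by $-\frac\gamma2\log(1-\theta)$. By \eqref{eq:conc}, $\phi$ is strictly concave in $\tau$ near $(\beta_g,\tau^*(\beta_g))$. Its local maximum there is analytic in $\beta$ and continues $\cA^*$. For $\beta>\beta_g$ we have $\theta_\perp>\theta_c$ at $\tau^*$, so $\limsup_N\cA_N\le\psi(Q^*)<\phi(\tau^*)$. This proves (a).
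\end{proof}

\section{Conclusions}\label{sec:concl}

At positive storage the repulsion correlates the neurons that occupy the same site in different layers. Their four-spin correlation exceeds the square of their two-spin correlation, and this makes the choice among three pairings unstable before the glass line is reached. The cubic term of the resulting Potts variable turns the instability into a jump. Four or more layers therefore differentiate with no input, at temperatures where each would be paramagnetic on its own.

Several points are not settled here. The pairing is only a trial state: we do not identify the equilibrium overlaps in the broken phase, or decide whether that phase is glassy. We do not prove that there is a single transition point in $[\beta_0,\beta_-]$, or that it carries latent heat. Theorem~\ref{thm:main} says nothing about $\beta\ge\beta_g$ or nonzero fields. Finally, Theorem~\ref{thm:small} leaves open the case of Rademacher patterns with $\gamma<(L-1)^2$.

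\appendix

\section{The single-site measure}\label{app:site}

We prove Lemma~\ref{lem:site}. Let $n=\lceil L/2\rceil$ and $M=\sum_as_a$, so that $V=(M^2-L)/2$. With $\vartheta(\varphi)=\sum_{k\equiv L\bmod2}e^{-jk^2/2-ik\varphi}$ we have
\[
e^{-jM^2/2}=\frac1\pi\int_{-\pi/2}^{\pi/2}\vartheta(\varphi)e^{iM\varphi}\,d\varphi .
\]
Summing over $s$ gives
\begin{equation}\label{eq:rep}
\rho_j(e^{t\cdot s})=\prod_a\cosh t_a\ \bE\prod_a(1+i\tanh t_a\tan\varphi),
\end{equation}
where $\varphi\in(-\pi/2,\pi/2)$ has density proportional to $\vartheta(\varphi)\cos^L\varphi$. By Jacobi's triple product formula this density is proportional to the positive function
\[
\cos^{2n}\varphi\prod_{k\ge1,\ k+L\text{ odd}}\Big(1+\frac{\cos2\varphi}{\cosh2jk}\Big).
\]
Put $T=\tan^2\varphi$. Comparing coefficients in \eqref{eq:rep} gives $\tau=\bE T$ and $\kappa=\bE T^2$. In particular $\kappa>\tau^2$.

For $j<j'\le\infty$, the ratio of the density at $j'$ to that at $j$ increases with $|\varphi|$. Hence $\bE T^k$ and $\bE T^k/\bE T$ are nondecreasing in $j$ for $1\le k\le n$. At $j=\infty$ a beta integral gives $\bE T^k=\binom nk/\binom{2n}{2k}$. Set $\alpha=(2n-1)\tau\le1$. Since $\binom nk^2\le\binom{2n}{2k}$, we obtain
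\begin{equation}\label{eq:mom}
\binom nk\bE T^k\le\alpha\quad(1\le k\le n),\qquad
\kappa\le\frac{3\tau}{2n-3}\le\frac{3\tau}{L-3}\quad(L\ge4).
\end{equation}

\paragraph{Parts (ii) and (iii).}
Counting pairs, we find
\[
\hat\tau'(j)=\binom L2^{-1}\mathrm{Var}_{\rho_j}V=1-2(L-2)\tau+\binom{L-2}2\kappa-\binom L2\tau^2 ,
\]
where the term in $\kappa$ is absent for $L\le3$. This is positive, and it is at most $1$ by \eqref{eq:mom}. For $L\ge4$ the covariance matrix of $(s_as_b)_{a<b}$ acts as a scalar on each of three subspaces: the constant arrays, the arrays $x_a+x_b$ with $\sum_ax_a=0$, and the arrays with zero row sums. The respective eigenvalues are
\[
\hat\tau'(j),\qquad 1-(L-4)\tau-(L-3)\kappa,\qquad 1+2\tau+\kappa .
\]
Only the last one exceeds $1$.

\paragraph{Part (i).}
Let $w_a=\tanh^2t_a$. Take absolute values in \eqref{eq:rep} and apply H\"older's inequality with exponent $2n\ge L$:
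\begin{equation}\label{eq:holder}
\rho_j(e^{t\cdot s})\le\prod_a\big[\cosh^{2n}t_a\ \bE(1+w_aT)^n\big]^{1/(2n)} .
\end{equation}
Put $c=n\tau\ge\alpha/2$. It suffices to show, for a real number $t$ and $w=\tanh^2t$, that
\begin{equation}\label{eq:series}
\bE(1+wT)^n\le(1-w)^ne^{(n+c)t^2}.
\end{equation}
We have $t^2=\sum_{k\ge1}h_kw^k/k$, where $h_k=1+\frac13+\dots+\frac1{2k-1}$. So the right side of \eqref{eq:series} is
\[
\exp\Big(\sum_{k\ge1}\frac{b_kw^k}k\Big)=\sum_{k\ge0}d_kw^k,\qquad
b_k=(n+c)h_k-n,\qquad kd_k=\sum_{i=1}^kb_id_{k-i}.
\]
All the $d_k$ are positive, and $d_0=1$ and $d_1=c$ agree with the coefficients on the left. By \eqref{eq:mom} it is enough to prove that $d_k\ge\alpha$ for $2\le k\le n$.

First, $2d_2=\frac n3+\frac43c+c^2$. For $n=2$ we have $c\le\frac23$ and $2d_2-2\alpha=(1-c)(\frac23-c)\ge0$. For $n=3$ we have $2d_2-2\alpha=(1-c)^2$. For $n\ge4$ we have $2d_2\ge\frac43+\frac23\alpha\ge2\alpha$.

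Next, let $3\le k\le n$. Then $b_i\ge1$ for $i\ge2$, and $b_k\ge b_3\ge\frac85+\frac34\alpha$. By induction,
\[
kd_k\ge b_k+c+(k-3)\alpha+c\alpha\ge k\alpha+\Big(\frac85-\frac74\alpha+\frac12\alpha^2\Big)\ge k\alpha ,
\]
since the quadratic has negative discriminant.

\paragraph{Part (iv).}
First take $L=4$ and $j=y$. With $r=e^{-2y}$,
\[
\kappa=\frac{3-4r+r^4}{3+4r+r^4}=(1-r)^2\,\frac{3+2r+r^2}{3+4r+r^4}\le4y^2<\frac1{12}.
\]
Also $\tau\le y$, and the series for $t^2$ gives $4\log\cosh t\le2t^2-w^2/3$. Each bracket in \eqref{eq:holder} therefore has logarithm at most
\[
2t_a^2+2yw_a-\tfrac14w_a^2\le2t_a^2+4y^2 .
\]
Moreover $2^{-4}\sum_se^{-yV}\le e^{3y^2}$, because its logarithmic derivative is $6\hat\tau(y)\le6y$. Hence
\[
2^{-4}\sum_se^{t\cdot s-yV(s)}\le e^{7y^2+|t|^2/2}.
\]

For general $L$ we use Finner's inequality \cite{Finner}. Under a product probability, if $f_I\ge0$ depends only on the coordinates in $I$ and each coordinate lies in exactly $d$ of the sets $I$, then $\E\prod_If_I^{1/d}\le\prod_I(\E f_I)^{1/d}$. Take the uniform law, all four-element sets $I$, $d=\binom{L-1}3$ and
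\[
f_I=\exp\Big(\sum_{a\in I}t_as_a-y\sum_{a<b\in I}s_as_b\Big).
\]
Each pair lies in $3d/(L-1)$ sets, and there are $Ld/4$ sets. This gives (iv). \qed

\section{Lower bound by the second moment}\label{app:low}

We prove Proposition~\ref{prop:low}. The use of a sub-Gaussian bound to control a second moment follows \cite{PWBM}. The hypothesis gives $Q\le vI$. Hence $P=(G^{-1}-Q)^{-1}$ is positive definite and
\begin{equation}\label{eq:sub}
\sqrt\gamma\,v\|P\|\le\sqrt\gamma\,\frac{vG_\perp}{1-vG_\perp}<1 .
\end{equation}
Put $x_{i\mu}=\sigma_i\cdot z_\mu/\sqrt N$. Then $e^{-\beta\mathcal H}$ is the mean of $e^{\xi\cdot x}$ over independent $z_\mu\sim\mathcal N(0,G)$. The density of $\mathcal N(0,G)$ with respect to $\mathcal N(0,P)$ is $\det(I-GQ)^{-1/2}e^{-z^\top Qz/2}$.

Let $\bE$ denote the mean over independent $\sigma_i\sim\nu$ and $z_\mu\sim\mathcal N(0,P)$. Let $\mathcal T$ be the event
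\[
\|Q(\sigma)-Q\|\le\eps,\quad
\nu^{\otimes N}(\sigma)\le e^{-N(\Ent(\nu)-\eps)},\quad
\Big\|\frac1K\sum_\mu z_\mu z_\mu^\top-P\Big\|\le\eps,\quad
\sum_\mu|z_\mu|^4\le CN .
\]
For $C$ large its probability tends to $1$. Since $|x|^2=\sum_\mu z_\mu^\top Q(\sigma)z_\mu$, for large $N$ we have
\[
Z_N\ge e^{N(\Ent(\nu)-C\eps)}\det(I-GQ)^{-K/2}\,Y,\qquad
Y=\bE\big[1_{\mathcal T}\,e^{\xi\cdot x-|x|^2/2}\big].
\]

For both pattern laws, $e^{y^2/2-y^4/12}\le\E e^{y\xi_i^\mu}\le e^{y^2/2}$. On $\mathcal T$ we have $\sum_{i,\mu} x_{i\mu}^4\le C$, so $\E Y$ is bounded away from $0$. Using primes for an independent copy,
\[
\E Y^2\le\bE\big[1_{\mathcal T'}\,e^{x\cdot x'}\big],\qquad
x\cdot x'=\sum_\mu z_\mu^\top Rz'_\mu,\qquad R=\frac1N\sum_i\sigma_i\sigma_i'^\top .
\]
Let $a=\frac KN\|P\|(\|P\|+\eps)$, and let $\Gamma$ be an $L\times L$ matrix of independent standard Gaussians. On $\mathcal T'$ the mean of $e^{x\cdot x'}$ over $z$ is at most
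\[
\exp\Big(\frac{aN}2\tr R^\top R\Big)=\E_\Gamma\exp\Big(\sqrt{a/N}\sum_i\sigma_i^\top\Gamma\sigma'_i\Big).
\]
The mean of this over $\sigma$ is at most
\[
\E_\Gamma\exp\Big(\frac{av}2\tr\Gamma Q(\sigma')\Gamma^\top\Big)\le\big(1-av(v+\eps)\big)^{-L^2/2},
\]
which is bounded for small $\eps$ by \eqref{eq:sub}. By the Paley--Zygmund inequality, $Y$ exceeds a positive constant with probability bounded away from $0$. Concentration of $N^{-1}\log Z_N$ transfers the resulting bound to $\cA_N$. Finally let $\eps\to0$. \qed

\section{Upper bound by interpolation}\label{app:up}

We prove Proposition~\ref{prop:up}. We keep finitely many patterns and replace the others by Gaussian ones, a reduction also used for a single network in \cite{Ali}. The interpolation is that of \cite{CH}. Write $u(m)=\frac12m^\top Gm$, $W=N^{-1}\sum_\mu\xi^\mu\xi^{\mu\top}$ and $\Sigma=\Sigma_\eps(Q)$. Note that $\sum_\mu|m_\mu|^2\le L\|W\|$. Gaussian linearization gives
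\begin{equation}\label{eq:ann}
\E e^{Nu(m_\mu)}\le\det\big(I-GQ(\sigma)\big)^{-1/2}
\end{equation}
for any $G\ge0$ such that the eigenvalues of $GQ(\sigma)$ are less than $1$.

\paragraph{Concentration.}
Let $f(\xi)=\log\sum_\sigma w(\sigma)\exp(N\sum_\mu\tilde u(m_\mu))$, where the weights $w\ge0$ are fixed and not all zero, and $\tilde u$ is smooth and convex with $\tilde u(0)=0$ and $|\nabla\tilde u(m)|\le C|m|$. Then $f$ is convex, and
\[
0\le f-f(0)\le CN\|W\|,\qquad |\nabla f|^2\le CN\|W\| .
\]
For large $C_0$, the convex set $\Omega=\{\xi:\|W\|\le C_0\}$ has probability at least $1-e^{-cN}$. The supremum of the tangent planes of $f$ at points of $\Omega$ is convex and $C\sqrt N$-Lipschitz. It equals $f$ on $\Omega$ and lies between $f(0)$ and $f$ everywhere. Talagrand's concentration inequality for convex Lipschitz functions, or its Gaussian counterpart \cite{Ledoux}, now shows that $|f-\E f|>\delta N$ has exponentially small probability for each $\delta>0$, uniformly in $w$.

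\paragraph{Gaussian patterns.}
By a singular value decomposition,
\[
N\sum_\mu u(m_\mu)=\frac N2\sum_{k=1}^L\theta_k\,o_k^\top Wo_k ,
\]
where the $\theta_k$ are the eigenvalues of $GQ(\sigma)$ and the $o_k\in\mathbb R^N$ are orthonormal. Given the spectrum of $W$, the frame $(o_k)$ may be taken uniformly distributed.

We use \cite[Prop.~1]{GH}. Suppose that the spectral distributions of bounded symmetric matrices $W_N$ converge to $\varrho$, and that their $L$ largest eigenvalues converge to $x>\max\operatorname{supp}\varrho$. Then, for $\theta_k>0$,
\[
\frac1N\log\E_o\,e^{\frac N2\sum_k\theta_ko_k^\top W_No_k}\to
\sum_k\frac12\inf_{z\ge x}\Big\{\theta_kz-1-\log\theta_k-\int\log(z-y)\,d\varrho(y)\Big\}.
\]
Here $\varrho$ is the Marchenko--Pastur law and $\|W\|\to\theta_c^{-2}$. The inverse Stieltjes transform of $\varrho$ is $1/\theta+\gamma/(1-\theta)$ on $(0,\theta_c]$. Raise the top $L$ eigenvalues of $W$ to $x$, which only increases the integral, and then let $x\downarrow\theta_c^{-2}$. The $k$-th summand tends to $\Phi(\theta_k)$.

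The integral also increases with each $\theta_k$, and $\|W\|$ is uniformly integrable. Jensen's inequality, conditionally on the spectrum, therefore gives
\begin{equation}\label{eq:gauss}
\frac1N\E\log\sum_{\sigma\in\Sigma}w(\sigma)e^{N\sum_\mu u(m_\mu)}
\le\frac1N\log\sum_{\sigma\in\Sigma}w(\sigma)+U(Q)+C\eps+o(1),
\end{equation}
uniformly in $w$. Counting empirical distributions gives $N^{-1}\log\#\Sigma\le\sup_{\|Q'-Q\|<\eps}S(Q')+o(1)$. This proves (a) for Gaussian patterns. Part (b) follows from it, because the hypothesis at $t=0$ implies $S(Q_\tau)\le c-\binom L2j\tau$.

\paragraph{Rademacher patterns.}
For $0<\delta<1$ let $u_\delta=\delta\sqrt{\delta^2+2u}-\delta^2$. This function is convex, and
\[
0\le u-u_\delta\le\frac{u^2}{2\delta^2},\quad
|\nabla u_\delta|\le C\min(|m|,\delta),\quad
\|\nabla^2u_\delta\|\le C,\quad \|\nabla^3u_\delta\|\le\frac C\delta .
\]
For a set $J$ of $k=\lceil\delta^{-3}\rceil$ patterns put
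\[
w_J(\sigma)=e^{N\sum_{\mu\in J}u(m_\mu)},\qquad
Y_J=\sum_{\sigma\in\Sigma}w_J(\sigma),\qquad
f_J=\log\sum_{\sigma\in\Sigma}w_J(\sigma)\,e^{N\sum_{\mu\notin J}u_\delta(m_\mu)}.
\]
On $\Omega$ we have $\sum_\mu u(m_\mu)\le C$. If $J$ indexes the $k$ largest terms, each other term is at most $C/k$, so $\sum_{\mu\notin J}(u-u_\delta)(m_\mu)\le C\delta$. Hence, on $\Omega$,
\[
\sum_{\sigma\in\Sigma}e^{-\beta\mathcal H}\le e^{C\delta N}\sum_{\#J=k}e^{f_J}.
\]

Fix $J$ and the patterns in $J$. Replace the other entries by $\sqrt t\,\xi+\sqrt{1-t}\,\eta$, with $\eta$ standard Gaussian. Let $\partial$ be the derivative in the entry $(i,\mu)$, and let $\omega$ be the Gibbs mean associated with $f_J$. The bounds on $u_\delta$ give
\begin{equation}\label{eq:third}
|\partial^3f_J|\le C\Big(\delta\,\omega(|m_\mu|^2)+\frac\delta N+\frac1{\delta N^2}\Big).
\end{equation}
Moving this entry by at most $2$ changes $m_\mu$ by $O(1/N)$ and the Gibbs weights by a bounded factor. So the right side of \eqref{eq:third}, with a larger $C$, bounds $|\partial^3f_J|$ along the whole move.

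The entry contributes
\[
\frac1{2\sqrt t}\,\E[\xi_i^\mu\,\partial f_J]-\frac12\E[\partial^2f_J]
\]
to $\frac d{dt}\E f_J$, where the second term comes from Gaussian integration by parts. The first term is half the mean of $\partial^2f_J$ when $\xi_i^\mu$ is made uniform on $[-1,1]$. So the contribution is bounded by a constant times the mean of the right side of \eqref{eq:third}. Summing over the entries gives $|\frac d{dt}\E f_J|\le C\delta N+C/\delta$.

At $t=0$ use $u_\delta\le u$ and \eqref{eq:gauss}. Then apply concentration, conditionally on the patterns in $J$, and a union bound over the at most $K^k$ sets $J$. With probability tending to $1$,
\begin{equation}\label{eq:red}
\frac1N\log\sum_{\sigma\in\Sigma}e^{-\beta\mathcal H}\le\max_J\frac1N\log Y_J+U(Q)+C(\eps+\delta).
\end{equation}

In case (a), \eqref{eq:ann} gives $\E Y_J\le C^k\#\Sigma$ for small $\eps$. So $\max_JY_J\le e^{\eps N}\#\Sigma$ with probability tending to $1$.

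In case (b), write $w_J=\E_z\exp(\sum_it_i\cdot\sigma_i)$, where $t_i=N^{-1/2}\sum_{\mu\in J}\xi_i^\mu z_\mu$ and the $z_\mu\sim\mathcal N(0,G)$ are independent. On $\Sigma$ we have $\sum_iV(\sigma_i)=-N\binom L2\tau+O(\eps N)$. Inserting the factor $e^{-j\sum_iV(\sigma_i)}$ and then summing over all $\sigma$ gives
\[
Y_J\le e^{N(c-\binom L2j\tau+C\eps)}\ \E_z\exp\Big(\frac v2\sum_i|t_i|^2\Big).
\]
With probability tending to $1$, $\max_{\mu\ne\mu'}|\xi^\mu\cdot\xi^{\mu'}|\le N^{2/3}$. In that case $\sum_i|t_i|^2\le(1+o(1))\sum_{\mu\in J}|z_\mu|^2$ for every $J$, and the last expectation is bounded because $vG_\perp<1$.

In both cases, insert the bound in \eqref{eq:red}, pass to the expectation by concentration, and let $\delta,\eps\to0$. \qed

\section{Calculations for two and three layers}\label{app:three}

We prove Lemma~\ref{lem:three}. Fix $Q\ne Q^*$ and write
\[
B[f]=f(Q)-f(Q^*)-\nabla f(Q^*)\cdot(Q-Q^*).
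\]
Since $Q^*$ is critical for $\psi$, we must show that $B[S]+B[U]<0$.

\paragraph{Removing the parameters.}
Choose an orthonormal basis in which $G=\mathrm{diag}(G_k)$ and $Q^*$ is diagonal. Keep $Q$ and $Q^*$ fixed and vary the $G_k$. With $\Theta=G^{1/2}QG^{1/2}$ and $\theta_k^*=G_kQ^*_{kk}$,
\[
G_k\frac{\partial B[U]}{\partial G_k}=\chi(\Theta)_{kk}-\chi(\theta_k^*)-\chi'(\theta_k^*)(\Theta_{kk}-\theta_k^*)\ge0,
\]
by the convexity of $\chi$. So $B[U]$ can only increase if $G$ is replaced by $\theta_cI$.

Define $\Phi_0$, up to a constant, by
\[
2\Phi_0'(x)=x-h(x-1),\qquad h(y)=\frac{y_+^2}{1+y_+},\qquad y_+=\max(y,0).
\]
Then $\Phi_0''(x)=1/(2\max(x,1)^2)$. By \eqref{eq:Phiprop}, $\Phi_0(x)-\Phi(\theta_cx)$ is convex, and so is the trace function it defines. It therefore suffices to show that $B[\psi_0]<0$, where $\psi_0(Q)=S(Q)+\tr\Phi_0(Q)$.

\paragraph{The symmetric line.}
Put $q=-\tau$. For $L=2$ we have $\frac{d^2}{dq^2}\psi_0\le1-1/(1-q^2)$, so $\psi_0$ is strictly concave and we are done. For $L=3$,
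\[
\frac{d^2}{dq^2}\psi_0(Q_{-q})=-\frac3{1+2q-3q^2}+4\Phi_0''(1+2q)+2\Phi_0''(1-q).
\]
For $q<0$ the first term is below $-3$ and the others sum to at most $3$. For $q>0$ put $x=1+2q$. The last two terms then sum to $1+2/x^2$, which is at most $3/x$ if $x\le2$ and at most $3/2$ if $x\ge2$. Since $1+2q-3q^2$ is less than $x$ and at most $4/3$, the total is again negative.

So $\psi_0$ is strictly concave on the symmetric line, and it is stationary at $q=0$. As $\tau^*>0$, we get $\nabla\psi_0(Q^*)=\zeta\,(1,1,1)$ with $\zeta>0$. It remains to prove that every maximizer of
\[
\psi_0(Q)-\zeta\,(Q_{12}+Q_{13}+Q_{23})
\]
has three equal off-diagonal entries.

\paragraph{A stationarity condition.}
From now on $Q$ denotes such a maximizer, and $e_1,e_2,e_3$ is the standard basis. Up to the constant $\log2$, $S$ is the entropy of the four probabilities $\frac14(1+\sum_{a<b}s_as_bQ_{ab})$, with $s$ taken modulo sign. Entropy has infinite slope at the boundary, so $Q$ is interior.

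Suppose that $Q_{13}\ne Q_{23}$, and put
\[
Y=Q-I,\qquad c=-Q_{12},\qquad r=\frac{Q_{13}-Q_{23}}{1+c}.
\]
Subtracting the stationarity equations for $Q_{13}$ and $Q_{23}$ gives
\[
\atanh r=(1+c)r-e_3^\top h(Y)(e_1-e_2).
\]
Also $(Y-cI)(e_1-e_2)=(1+c)r\,e_3$. Let $y$ be distributed according to the spectral measure of $Y$ at $e_3$, so that $\bE y=0$. Then
\[
\frac{\atanh r}r=(1+c)\Big(1-\bE\,\frac{h(y)-h(c)}{y-c}\Big),
\]
with the quotient read as $h'(c)$ at $y=c$. The left side exceeds $1$ and $h$ is nondecreasing, so $c>0$. Evaluating the quotient and using $\bE y=0$, we obtain
\begin{equation}\label{eq:k}
\frac{r^2}3<\frac{\atanh r}r-1=\bE\,k(y),\qquad
k(y)=\begin{cases}y^2/(1+y),&y\ge0,\\-y^2/(c-y),&y<0.\end{cases}
\end{equation}

If $\det Y\le0$, the traceless matrix $Y$ has exactly one negative eigenvalue $-\alpha$, and the others lie in $[0,\alpha]$. As $c\le1$, we have $k(y)\le\alpha y/(1+\alpha)$ on the spectrum. Hence $\bE k\le0$, contradicting \eqref{eq:k}. We have shown, for every labeling of the layers, that
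\begin{equation}\label{eq:impl}
Q_{13}\ne Q_{23}\quad\Longrightarrow\quad Q_{12}<0\ \text{ and }\ \det Y=2Q_{12}Q_{13}Q_{23}>0 .
\end{equation}

\paragraph{The remaining case.}
Suppose that the three entries are not all equal. By \eqref{eq:impl} exactly one is positive, say $Q_{13}=d>0$. Applying \eqref{eq:impl} with layers $2$ and $3$ exchanged gives $Q_{12}=Q_{23}=-c$. Flipping the sign of layer $1$ preserves $\psi_0$ and changes the sum of the three entries from $d-2c$ to $-d$. Since $\zeta>0$, maximality forces $d\le c$.

Now $r=(c+d)/(1+c)$. Define $\alpha>0$ by $\alpha(\alpha+d)=2c^2$. The eigenvalues of $Y$ are $-d$, $-\alpha$ and $\alpha+d$, with respective weights
\[
\frac12,\qquad\frac{\alpha}{2(2\alpha+d)},\qquad\frac{\alpha+d}{2(2\alpha+d)}
\]
at $e_3$. Both $c+d$ and $c+\alpha$ are at most $1+\alpha+d$, so
\[
(1+\alpha+d)\,\bE k\le\frac{(\alpha+d)^3-\alpha^3}{2(2\alpha+d)}-\frac{d^2}2
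=\frac{\alpha d\,(3\alpha+d)}{2(2\alpha+d)}\le\frac34\,\alpha d .
\]
From $(\alpha+d/2)^2=2c^2+d^2/4\le9c^2/4$ we get
\[
\alpha d\le\tfrac12d(3c-d)=\tfrac9{32}(c+d)^2-\tfrac1{32}(5d-3c)^2\le\tfrac9{32}(c+d)^2 .
\]
Finally $Q\ge0$ gives $\alpha\le1$, whence $1+\alpha+d\ge1+2c^2\ge\frac23(1+c)^2$. Altogether
\[
\bE k\le\frac34\cdot\frac9{32}\cdot\frac32\,r^2=\frac{81}{256}\,r^2<\frac{r^2}3,
\]
which contradicts \eqref{eq:k}. \qed

\end{document}
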